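# Infinite-Horizon Safety from Finite-Horizon Reachability of Systems with Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a reachability algorithm must run before its last set is guaranteed to contain every future state. We consider time-invariant continuous-time closed loops with bounded Lipschitz dynamics. The algorithm is arbitrary, provided that it uses a fixed time step and remains sound when a perturbation of size $\varepsilon$ is added to the dynamics. We show that the required number of steps is at most polynomial in two quantities: the ratio of the speed bound to $\varepsilon$, and the *ladder number* of the set representation, a static geometric parameter. For convex representations we prove a converse, using Cartesian squares of the sets and a modified margin.

We then bound this number for sets in a fixed ball, as the dimension $n$ grows and all other constants stay fixed. In the maximum norm, unions of $K$ boxes need $O(n^K)$ steps, and the exponent $K$ is attained. In the Euclidean norm, unions of a fixed number of ellipsoids need polynomially many steps. In contrast, a single parallelotope with a moving frame can need $2^{\Omega(\sqrt n)}$ steps in the maximum norm. The lower bounds hold for suitable constants and for ReLU controllers of unrestricted size.

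## 1. Introduction

A neural network controller in a vehicle or a robot has to remain safe for as long as the system operates. Reachability algorithms stop after finitely many steps. For instance, Jafarpour et al. (2023a) pose the safety problem for all $t\ge0$, and then give an algorithm that partitions, propagates and merges boxes up to a chosen final time. The usual way to close this gap is to exhibit an invariant set. However, a sound algorithm need not produce one, since its sets can move, split and rotate without becoming nested. It is natural to ask whether a long enough safe run is already a proof of safety, and how the necessary length depends on the sets that the algorithm uses.

**Related works.** Finite-horizon methods for neural feedback loops use boxes (Jafarpour et al., 2023a,b), polytopes (Everett et al., 2021), ellipsoids (Hu et al., 2020), and branch-and-bound (Akinwande et al., 2026). Moving frames are the classical remedy for the wrapping effect (Lohner, 1987), and they have recently been incorporated into embedding systems (Harapanahalli and Coogan, 2025). Infinite-horizon guarantees in this line of work come from a sign condition that certifies an invariant box or polytope (Abate and Coogan, 2020; Harapanahalli et al., 2023; Harapanahalli and Coogan, 2024).

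For finite-state systems, a depth at which bounded verification becomes conclusive is called a completeness threshold (Clarke et al., 2004). For continuous and hybrid systems, robustness to perturbations makes verification decidable (Fränzle, 1999; Asarin and Bouajjani, 2001). The underlying volume and grid arguments are exponential in the dimension, and polynomial robustness characterizes PSPACE (Blanc and Bournez, 2023). We are not aware of a published threshold expressed in terms of the set representation.

Several of our tools come from elsewhere. Ladders are the order property of model theory, and their length is the threshold dimension of learning theory (Shelah, 1978; Alon et al., 2019). The effect of small clock drifts on reachability was studied for timed automata by Puri (2000). We also use the principle that a Lipschitz function is almost affine where its slope is almost maximal (Bates et al., 1999). Other borrowed arguments are credited where they appear.

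**Contributions.** We consider time-invariant continuous-time loops with bounded Lipschitz dynamics, and fixed-step algorithms that are sound for an additive perturbation. First, we prove that, for every set representation, the last set contains the whole future after a number of steps polynomial in the ladder number and the inverse relative margin (Theorem 3). No monotonicity, contraction or inclusion test is required. Then, we prove a converse for convex representations, in twice the dimension (Theorem 5). Finally, we show that carrying $K$ boxes between steps leads to a worst-case horizon of order $n^K$ (Theorem 6), that ellipsoids have a polynomial horizon at a fixed Euclidean margin (Theorem 7), and that parallelotopes and general convex sets have superpolynomial horizons (Theorem 8).

The exponents in Theorems 3 and 7 are large, so these results are qualitative. The bound for boxes has small explicit constants.

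## 2. Notation and Mathematical Preliminaries

We equip $\mathbb R^n$ with the maximum norm or the Euclidean norm, and $B(x,r)$ denotes the closed ball. A *representation* is any family $\mathcal C$ of subsets of $\mathbb R^n$. An *$\eta$-ladder of length $q$* in $\mathcal C$ consists of points $p_1,\dots,p_q$ and sets $C_1,\dots,C_q\in\mathcal C$ such that

$$B(p_i,\eta)\subseteq C_k\ \text{ for } i\le k,\qquad B(p_i,\eta)\cap C_k=\emptyset\ \text{ for } i>k .$$

The sets need not be nested. The *ladder number* $\lambda_\eta(\mathcal C)$ is the supremum of these lengths, taken to be $1$ if there is no ladder. It is finite when the members of $\mathcal C$ lie in a common ball.

We use three known facts.

- **(F1)** Every continuous piecewise affine function on $\mathbb R^n$ is computed by a ReLU network (Arora et al., 2018).
- **(F2)** If $m\ge4\mu^{-2}\ln q$, there are $q$ vectors in $\{\pm1\}^m$ whose pairwise inner products are at most $\mu m$ in absolute value. This follows from Hoeffding's inequality and a union bound.
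- **(F3)** Let $Z,P$ be symmetric with $0\preceq P\preceq I$, and let $\Sigma=e^Z/\operatorname{tr}e^Z$. Then, for every $\beta\in\mathbb R$,
$$\ln\operatorname{tr}e^{Z+\beta P}\le\ln\operatorname{tr}e^Z+\beta\operatorname{tr}(\Sigma P)+\beta^2/8 .$$
This follows from the Golden–Thompson inequality and Hoeffding's lemma.

## 3. Problem Statement

A plant $\dot x=f(x,u,w)$ with the neural network feedback $u=\mathsf N(x)$ gives the closed loop

$$\dot x=f(x,\mathsf N(x),w)=:f^{\rm cl}(x,w),\tag{1}$$

where the disturbance $w$ is measurable and takes values in a compact set $\mathcal W$. We assume that $f^{\rm cl}$ is continuous, that $\|f^{\rm cl}\|\le V$, and that $f^{\rm cl}$ is $L$-Lipschitz in $x$.

Fix a margin $0<\varepsilon\le V$ and a step $\tau>0$. An *$\varepsilon$-trajectory* is an absolutely continuous curve satisfying $\|\dot x-f^{\rm cl}(x,w(t))\|\le\varepsilon$ almost everywhere, for some disturbance $w$. We write $\mathcal R^\varepsilon(t,\mathcal X)$ for the states that such curves reach at time $t$ from $\mathcal X$, and $\mathcal R=\mathcal R^0$ for the reachable set of (1).

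An *enclosure sequence in $\mathcal C$* is a list $\mathcal X_0,\dots,\mathcal X_T$ with $\mathcal X_1,\dots,\mathcal X_T\in\mathcal C$ and

$$\mathcal R^\varepsilon(\tau,\mathcal X_j)\subseteq\mathcal X_{j+1},\qquad 0\le j<T.\tag{2}$$

Any sound step-by-step algorithm produces such a list when it is run with an extra disturbance of size $\varepsilon$. It may use any verifier and any partition inside a step. We call the sequence *conclusive* if

$$\mathcal R(t,\mathcal X_0)\subseteq\mathcal X_T\qquad\text{for every real } t\ge T\tau .$$

If a run proves safety on $[0,T\tau]$, ends with a safe set, and is conclusive, then (1) is safe for all time.

Our goal is to bound the *horizon* $H(\mathcal C)$. This is the smallest $H$ such that every enclosure sequence in $\mathcal C$ with $T\ge H$ is conclusive, for every closed loop with the given constants $V,L,\varepsilon,\tau$. Throughout, we set

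$$\delta=\frac{\varepsilon}{2V}\le\frac12,\qquad \eta=\frac{\varepsilon\tau}{4+2L\tau}.\tag{3}$$

## 4. Entry functions of closed-loop trajectories

The margin allows a trajectory to run slightly fast or slightly slow. We use this to describe, by one Lipschitz function, which states of a trajectory belong to which enclosures.

**Lemma 1 (Entry function).** *Suppose that $\mathcal X_0,\dots,\mathcal X_T$ is not conclusive. Then there are a trajectory $x$ of (1) and a $(1/\delta)$-Lipschitz function $g:[0,\infty)\to\mathbb R$ that satisfies $g(0)=0$ and attains the value $T$, such that, for every $\sigma\ge0$ and $j\in\{0,\dots,T\}$:*

*(i) if $j>g(\sigma)$, then $B(x((\sigma+j)\tau),\eta)\subseteq\mathcal X_j$;*

*(ii) if $j<g(\sigma)$, then $B(x((\sigma+j)\tau),\eta)\cap\mathcal X_j=\emptyset$.*

*Proof.* Choose a trajectory with $x(0)\in\mathcal X_0$ and $x(t^*)\notin\mathcal X_T$ for some $t^*\ge T\tau$. We claim that, for integers $k\ge1$ and $0\le i\le T-k$, and for $t,t'\ge0$ with $|t'-t-k|\le\delta k$,

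$$B(x(t\tau),\eta)\cap\mathcal X_i\ne\emptyset\ \Longrightarrow\ B(x(t'\tau),\eta)\subseteq\mathcal X_{i+k}.\tag{4}$$

Dividing $[t,t']$ into $k$ equal parts reduces the claim to $k=1$. Let $\|e\|,\|e'\|\le\eta$ with $x(t\tau)+e\in\mathcal X_i$, and define

$$z(r)=x\big(t\tau+(t'-t)r\big)+(1-r/\tau)e+(r/\tau)e',\qquad r\in[0,\tau].$$

With the correspondingly rescaled disturbance,

$$\|\dot z-f^{\rm cl}(z,w)\|\le\delta V+L\eta+2\eta/\tau=\varepsilon .$$

Hence $z(\tau)=x(t'\tau)+e'\in\mathcal X_{i+1}$ by (2), which proves (4).

Call a pair $(\sigma',i)\in[0,\infty)\times\{0,\dots,T\}$ admissible if $B(x((\sigma'+i)\tau),\eta)$ meets $\mathcal X_i$, and set

$$g(\sigma)=\inf\{\,i+|\sigma-\sigma'|/\delta:\ (\sigma',i)\text{ admissible}\,\}.$$

The pair $(0,0)$ is admissible, so $g$ is finite and $(1/\delta)$-Lipschitz, and $g(0)=0$. Regarding part (i), some admissible pair has $|\sigma-\sigma'|<\delta(j-i)$, and (4) applies with $k=j-i$. Regarding part (ii), the pair $(\sigma,j)$ cannot be admissible. Finally, part (i) gives $g(t^*/\tau-T)\ge T$, so $g$ attains $T$ by continuity. ∎

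An interval $I=[u,v]$ is a *rise from $a$ to $b$*, of height $b-a>0$, if $g(u)=a$, $g(v)=b$ and $a\le g\le b$ on $I$. By continuity, an interval with $g(u)\le a<b\le g(v)$ contains a rise from $a$ to $b$.

A *staircase of size $q$* in the rise $I$ consists of integers $a<j_1<\dots<j_q<b$ and reals $t_1,\dots,t_q$ such that all the numbers $t_i-j_k$ lie in $I$ and

$$g(t_i-j_k)<j_k\ \text{ for } i\le k,\qquad g(t_i-j_k)>j_k\ \text{ for } i>k.\tag{5}$$

Every rise of height greater than $1$ has a staircase of size $1$: take any integer $j_1\in(a,b)$ and $t_1=u+j_1$.

Let $I',I''\subseteq I$ be rises from $a'$ to $b'$ and from $a''$ to $b''$, with $b'\le a''$. We call them *compatible in $I$* if, for all $j'\in(a',b')$ and $j''\in(a'',b'')$,

$$g(\sigma-(j''-j'))<j''\ \text{ for }\sigma\in I',\qquad g(\sigma+(j''-j'))>j'\ \text{ for }\sigma\in I'',\tag{6}$$

with both arguments lying in $I$. Compatibility is preserved when either rise is replaced by a rise inside it.

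Staircases in pairwise compatible rises can be concatenated to form a staircase in $I$. Indeed, if $t,j'$ belong to a staircase in $I'$ and $j''$ to one in $I''$, then $t-j''=(t-j')-(j''-j')$ with $t-j'\in I'$. The first inequality in (6) therefore gives (5) for this pair, and the opposite case uses the second.

**Lemma 2 (Splitting a rise).** *Let $g$ be $(1/\delta)$-Lipschitz with $\delta\le1/2$, let $I$ be a rise of height $A$, and put $\kappa=70000$. Then:*

*(i) $I$ contains two compatible rises of height $\delta A/5$;*

*(ii) for some integer $k\ge1$ with $2^k\le1/\delta$, $I$ contains $2^k$ pairwise compatible rises of height $2^{-\kappa k}A$.*

*Proof.* Write $|J|$ for the length of an interval $J$, and $\Delta J$ for the increment of $g$ between its endpoints.

Regarding part (i), we use only continuity and the following consequence of the Lipschitz bound:

$$J\subseteq I,\quad \Delta J\ge 2A/5\quad\Longrightarrow\quad |J|\ge2\delta A/5.\tag{7}$$

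Let $I=[u,v]$, let $\mu$ be its middle level, and put $h=\delta A/5\le A/10$. Let $u_1$ be the first and $v_1$ the last point of $I$ at which $g=\mu$. Then $g\le\mu$ on $[u,u_1]$ and $g\ge\mu$ on $[v_1,v]$. Choose a rise $I'\subseteq[u,u_1]$ from $\mu-h$ to $\mu$, and a rise $I''\subseteq[v_1,v]$ from $\mu$ to $\mu+h$.

By (7), $I'$ starts at least $2h$ after $u$, and $I''$ ends at least $2h$ before $v$. In (6) we have $0<j''-j'<2h$, so the two arguments lie in $[u,u_1]$ and $[v_1,v]$, respectively. Since $j'<\mu<j''$, both inequalities hold.

Regarding part (ii), choose a subinterval $I_0\subseteq I$ that maximizes

$$\psi(J)=\Delta J\cdot\max\{1,\Delta J/|J|\}^{127}.$$

A maximizer exists because $\psi$ is continuous and tends to zero with $|J|$. We may assume that $I_0$ is a rise, since it contains a rise with the same increment. Put

$$A_0=\Delta I_0,\qquad s=\max\{1,A_0/|I_0|\}\le1/\delta,\qquad Q=4^{128}.$$

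From $\psi(I_0)\ge\psi(I)\ge A$ we get $A_0\ge A/s^{127}$. It suffices to find compatible rises of at least the stated height.

*Case 1: $s<Q$.* By maximality, every $J\subseteq I_0$ with $\Delta J\ge2A_0/5$ has $\Delta J/|J|\le2s$. Thus (7) holds for $I_0$ with $1/(2s)$ in place of $\delta$. The proof of part (i) gives two compatible rises of height $A_0/(10s)\ge A/(10Q^{128})\ge2^{-\kappa}A$, and we take $k=1$.

*Case 2: $Q^k\le s<Q^{k+1}$ with $k\ge1$.* Here $2^k\le1/\delta$. Put $\ell=|I_0|=A_0/s$. Maximality gives $\Delta J/A_0\le(|J|/\ell)^{127/128}$ for every $J\subseteq I_0$. Therefore

$$\chi(J):=\frac{\Delta J/A_0}{(|J|/\ell)^{63/64}}\le(|J|/\ell)^{1/128},\qquad\chi(I_0)=1.\tag{8}$$

Define $I_1,\dots,I_k$ recursively by letting $I_{i+1}$ maximize $\chi$ among the subintervals of the central sixteenth of $I_i$. Each $I_i$, including $I_0$, then maximizes $\chi$ among its own subintervals.

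Rescale the argument and the value of $g$ on $I_i$ to obtain $g_i:[0,1]\to\mathbb R$ with $g_i(0)=0$ and $g_i(1)=1$. Maximality gives $g_i(y)\le y^{63/64}$ and $1-g_i(y)\le(1-y)^{63/64}$. Since $y^{63/64}\le y+1/64$ on $[0,1]$,

$$|g_i(y)-y|\le1/64.\tag{9}$$

Hence $g_i$ increases by at least $1/32$ across the central sixteenth, which implies $\chi(I_{i+1})\ge\chi(I_i)/4$. So $\chi(I_i)\ge4^{-i}$, and (8) yields

$$|I_i|\ge\ell Q^{-i},\qquad\Delta I_i\ge A_0Q^{-i}.$$

Let $a$ be the value of $g$ at the left endpoint of $I_k$. For $\beta=(\beta_0,\dots,\beta_{k-1})\in\{0,1\}^k$, define

$$a_\beta=a+\tfrac14\sum_{i<k}\beta_i|I_i|,\qquad h=\tfrac14|I_k|.$$

Because $|I_{i+1}|\le|I_i|/16$, we have $a_\beta+h-a<\ell\le A_0Q^{-k}\le\Delta I_k$. Therefore $I_k$ contains a rise from $a_\beta$ to $a_\beta+h$ for every $\beta$.

Take two of these rises, with labels $\beta'<\beta''$ in lexicographic order, and let $i$ be the first position at which the labels differ. Their levels satisfy

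$$j''-j'\in\left[\tfrac{14}{15},\tfrac{16}{15}\right]\cdot\tfrac14|I_i|\subseteq\left[\tfrac15,\tfrac13\right]\cdot|I_i|.$$

We now work in the rescaled coordinates of $I_i$. Every $\sigma\in I_k$ lies in $[15/32,17/32]$. The levels $j',j''$ are values of $g$ on $I_k$, so by (9) they lie in $[0.45,0.55]$. Shifting $\sigma$ to the left by $j''-j'$ gives a point of $[0,0.34]$, where $g_i<0.36$. Shifting it to the right gives a point of $[0.66,1]$, where $g_i>0.64$. This proves (6).

Finally,

$$h\ge\frac{A_0}{4sQ^k}\ge\frac{A}{4Q^{129k+128}}\ge\frac{A}{(4Q^{257})^k}\ge2^{-\kappa k}A.\qquad∎$$

## 5. Horizon of a set representation

In this section, we compare the horizon with the ladder number in both directions.

**Theorem 3 (Finite runs are conclusive).** *Consider the closed loop (1) under the assumptions of Section 3. Let $\mathcal C$ be any representation with $\lambda=\lambda_\eta(\mathcal C)<\infty$, where $\eta$ is given by (3). Every enclosure sequence in $\mathcal C$ with*

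$$T>\min\Big\{\Big(\frac{2V\lambda}{\varepsilon}\Big)^{\kappa},\ \Big(\frac{10V}{\varepsilon}\Big)^{1+\log_2\lambda}\Big\}$$

*is conclusive, where $\kappa$ is the absolute constant of Lemma 2.*

*Proof.* Suppose that the sequence is not conclusive, and take $x$ and $g$ from Lemma 1. Then $g$ has a rise from $0$ to $T$. By Lemma 1 and (5), a staircase of size $q$ in this rise gives an $\eta$-ladder of length $q$, with points $x(t_i\tau)$ and sets $\mathcal X_{j_k}$. Hence every such staircase has size at most $\lambda$.

Let $d=1+\lfloor\log_2\lambda\rfloor$. If $T>(5/\delta)^d$, then $d$ rounds of Lemma 2(i) end with rises of height greater than $1$. Concatenation gives a staircase of size $2^d>\lambda$, which is impossible. Thus $T\le(10V/\varepsilon)^{1+\log_2\lambda}$.

For the other bound, we show by induction on $\lfloor\log_2A\rfloor$ that every rise of height $A>1$ has a staircase of size at least $\delta A^{1/\kappa}$. This is clear if $\delta A^{1/\kappa}\le1$. Otherwise, Lemma 2(ii) gives $2^k$ compatible rises whose height $A'$ satisfies

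$$(A')^{1/\kappa}=2^{-k}A^{1/\kappa}\ge\delta A^{1/\kappa}>1 .$$

By induction, each has a staircase of size at least $2^{-k}\delta A^{1/\kappa}$, and we concatenate them. Taking $A=T$ gives $T\le(\lambda/\delta)^\kappa$, a bound that is trivial for $T\le1$. ∎

For lower bounds, we build a closed loop that can travel along a ladder but cannot take a shortcut.

**Lemma 4 (Loops that follow a track).** *Let $0<\rho\le R$. Let $\Gamma_1,\dots,\Gamma_q$ be polygonal arcs, each starting where the previous one ends. Let $C_1,\dots,C_q\in\mathcal C$ be subsets of $B(0,R)$, each of which is a union of convex sets containing $B(0,\rho)$. Suppose that*

$$\Gamma_i+B(0,\rho)\subseteq C_j\ \text{ for } i\le j,\qquad(\Gamma_i+B(0,\rho))\cap C_j=\emptyset\ \text{ for } i\ge j+2.\tag{10}$$

*Then, for the constants $V=3R$, $L=10R/\rho$, $\varepsilon=\rho/2$ and $\tau=\ln(2R/\rho)$,*

$$H(\mathcal C)\ge\frac{q-2}{c},\qquad c=1+\lceil7R\tau/\rho\rceil .$$

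*The bound is witnessed by a ReLU-controlled loop that eventually reaches a state outside everything enclosed during the run.*

*Proof.* Assume $q\ge3$, and let $\Gamma=\bigcup_i\Gamma_i$. Choose a polyhedral norm between $\|\cdot\|$ and $2\|\cdot\|$, and let $\operatorname{dist}$ be its distance function. Consider

$$\dot x=-\operatorname{sat}(x)+\mathsf N(x)\,w,\qquad\|w\|\le2R,\qquad\mathsf N(x)=\max\{0,1-2\operatorname{dist}(x,\Gamma)/\rho\},$$

where $\operatorname{sat}$ is the radial retraction onto $B(0,R)$. By (F1), $\mathsf N$ is a ReLU network. The retraction is $2$-Lipschitz and $\mathsf N$ is $(4/\rho)$-Lipschitz, so the stated $V$ and $L$ are valid.

The controller vanishes outside the *lanes* $\Gamma_i+B(0,\rho/2)$. While an $\varepsilon$-trajectory starting at $z_0\in B(0,R)$ avoids the lanes, it has the form

$$z(t)=e^{-t}z_0+(1-e^{-t})d(t),\qquad\|d(t)\|\le\rho/2.\tag{11}$$

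During this time it stays in every $C_j$ that contains $z_0$.

Let $Y_j=C_1\cup\dots\cup C_j$. By (10), $Y_j$ meets only lanes of index at most $j+1$. An $\varepsilon$-trajectory from $Y_j$ stays in $Y_j$ until it meets such a lane. Its speed is at most $7R/2$, so it then stays in $C_{j+1}$ for a time $\theta=\rho/(7R)$. Thus it remains in $Y_{j+1}$ on $[0,\theta]$.

Iterating, an $\varepsilon$-trajectory from $C_j$ remains in $Y_{j+c-1}$ on $[0,\tau]$, and every lane it meets lies in $C_{j+c}$. If it meets a lane, then by (11) it stays in $C_{j+c}$ after its last visit. If it meets none, (11) gives $\|z(\tau)\|\le\rho$. In both cases $z(\tau)\in C_{j+c}$.

Therefore $\mathcal X_j=C_{1+jc}$, for $0\le j\le\lfloor(q-3)/c\rfloor$, is an enclosure sequence. All states enclosed during the run lie in $Y_{q-2}$, which misses $\Gamma_q$. On $\Gamma$ we have $\mathsf N=1$, so the disturbance can produce any velocity of norm at most $R$. A trajectory of the loop can thus travel from $\Gamma_1$ to $\Gamma_q$ and stop there. The sequence is not conclusive. ∎

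**Theorem 5 (Converse for convex representations).** *Let $\mathcal C$ be a family of convex subsets of $B(0,R)\subset\mathbb R^n$, and let $0<\rho\le R$. Equip $\mathbb R^{2n}$ with the same type of norm. For $V=9R$, $L=30R/\rho$, $\varepsilon=\rho/2$ and $\tau=\ln(6R/\rho)$,*

$$H(\{C\times C:C\in\mathcal C\})\ge\frac{\lambda_\rho(\mathcal C)-2}{1+\lceil21R\tau/\rho\rceil}.$$

*Proof.* Take a $\rho$-ladder $(p_i),(C_j)$ of maximal length. Let $\Gamma_1$ be the point $(p_1,p_1)$, and for $i\ge2$ let $\Gamma_i$ be the arc

$$(p_{i-1},p_{i-1})\to(p_i,p_{i-1})\to(p_i,p_i).\tag{12}$$

For $i\le j$, convexity gives $\Gamma_i+B(0,\rho)\subseteq C_j\times C_j$. For $i\ge j+2$, every point of $\Gamma_i$ has one block equal to $p_{i-1}$ or $p_i$, so its $\rho$-ball misses $C_j\times C_j$. Each product contains the $\rho$-ball around $(p_1,p_1)$ and lies in the $3R$-ball around this point. We move the origin there and apply Lemma 4. ∎

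**Remark.** We comment on the scope of these results.

(i) **(Characterization)** Let $\mathcal C_n$ be families of convex subsets of $\mathbb R^n$ such that $C\in\mathcal C_n$ implies $C\times C\in\mathcal C_{2n}$, and restrict them to balls of radius $R$. By Theorems 3 and 5, the horizon is polynomial in $(n,R,V,L,1/\varepsilon,\tau,1/\tau)$ if and only if $\lambda_\rho$ is polynomial in $(n,R,1/\rho)$.

(ii) **(Local bounds)** Suppose that the bounds on $f^{\rm cl}$ hold only on a ball $\Omega$, and that the run keeps all $\varepsilon$-trajectories from each $\mathcal X_j$ in the interior of $\Omega$ during a step, with $\mathcal X_T\subseteq\Omega$. Composing $f^{\rm cl}$ with the radial retraction onto $\Omega$ preserves (2) and at most doubles $L$. If the sequence is conclusive for the modified loop, its trajectories from $\mathcal X_0$ never leave $\Omega$ and hence coincide with those of (1).

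(iii) **(Sample-and-hold control)** Continuous feedback is essential. Consider $\dot x=u$, with $u=(G(x)-x)/\tau$ held constant over each period $\tau$. Let $G$ send the box of radius $1/4$ around each vertex of $\{0,1\}^n$ to the next vertex in binary order, and fix the last vertex. For $\varepsilon\le1/(4\tau)$, these boxes satisfy (2) for $2^n-2$ steps without meeting the last vertex, which is reached one step later.

## 6. Horizon of reachability analysis via partitioning

We now use the maximum norm. Let $\mathcal B_K$ consist of the unions of at most $K$ axis-aligned boxes in $B(0,R)$. The boxes may be split, merged and moved arbitrarily from one step to the next. For this representation, a direct argument gives the exact exponent of $n$.

**Theorem 6 (Unions of boxes).** *The following statements hold.*

*(i) Let $M=\lfloor R/\eta\rfloor$ and $D=\binom{nM+K}{K}$. Every enclosure sequence in $\mathcal B_K$ with $T\ge\frac{3V}{\varepsilon}(D+1)$ is conclusive.*

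*(ii) For $R=4/3$, $V=4$, $L=40$, $\varepsilon=1/6$, $\tau=\ln8$, and every $1\le K\le n$,*
$$H(\mathcal B_K)\ge\frac{(1+\lfloor n/K\rfloor)^K-3}{60}.$$

*In particular, for these constants and fixed $K$, $H(\mathcal B_K)=\Theta(n^K)$.*

*Proof.* Regarding part (i), suppose that the sequence is not conclusive, and apply Lemma 1. The interval $[T/(1+\delta),T-1]$ contains $\lfloor\delta T/(1+\delta)\rfloor\ge D+1$ integers $j$. For each of them, let $\sigma_j$ be the first point at which $g=j+\frac12$, and put $p_j=x((\sigma_j+j)\tau)$. Then $B(p_j,\eta)$ misses $\mathcal X_j$.

The Lipschitz bound gives $\sigma_j\ge\delta j\ge T-j$. For $j<k\le T$, the point $\sigma_j+j-k$ therefore lies in $[0,\sigma_j]$, where $g<k$. Hence $B(p_j,\eta)\subseteq\mathcal X_k$.

Round $p_j$ to a point $\hat p_j\in(2\eta\mathbb Z)^n$ within distance $\eta$. Then $\hat p_j\notin\mathcal X_j$ and $\hat p_j\in\mathcal X_k$ for $j<k\le T$. In particular, all these points lie in the grid $(2\eta\mathbb Z)^n\cap B(0,R)$, which has at most $M+1$ values per coordinate.

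We finish with the linear algebra method for set pairs (Frankl, 1982). The functions $\sum_i\phi_i(x_i)$ on the grid form a space of dimension at most $nM+1$. Each box is the zero set of such a function, namely the number of coordinates that are out of range. Thus $\mathcal X_k$ is the zero set of a product $F_k$ of $K$ such functions, where unused factors equal $1$. These products span a space of dimension at most $D$. However, the matrix $(F_k(\hat p_j))$ is triangular with nonzero diagonal and has order at least $D+1$, a contradiction.

Regarding part (ii), let $r=\lfloor n/K\rfloor$ and number the words of $\{0,\dots,r\}^K$ from $0$ to $q=(r+1)^K-1$ in reflected Gray order. In this order, consecutive words differ by one in a single digit. Words with a common prefix are consecutive, and the next digit is monotone along them.

Encode a digit of value $v$ by the vector in $\{\pm1\}^r$ with $+1$ in exactly its first $v$ entries. Encode a word by concatenation, padded with zeros. Let $\Gamma_i$ be the segment joining the codes of words $i-1$ and $i$. Only one entry changes along it.

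Fix the word $d$ with number $j\ge1$. In digit $l$, write $\prec$ for the direction in which that digit runs under the prefix $d_1\cdots d_{l-1}$. Define

$$G_l=\{e:\ e_m\preceq d_m\text{ for }m<l,\ e_l\prec d_l\}\quad(l<K),\qquad G_K=\{e:\ e_m\preceq d_m\text{ for all }m\}.$$

Every word in these sets has number at most $j$, as is seen from the first digit in which it differs from $d$.

Conversely, let $e$ have a number in $\{1,\dots,j\}$, and let $l$ be the first digit in which it differs from $d$, with $l=K$ if $e=d$. Then $e\in G_l$, and its predecessor also lies in $G_l$. Indeed, the two words differ in a single digit $m$. If $m>l$, this digit is unconstrained. If $m\le l$, the preceding digits agree with $d$, and the predecessor's digit is $\prec e_m$.

Each nonempty $G_l$ is defined by prescribing the signs of some entries of the code. Let $B_l$ be the box in which an entry ranges over $[0,1]$, $[-1,0]$ or $[-1,1]$, according as it is prescribed to be $+1$, prescribed to be $-1$, or free. Put $C_j=\bigcup_l(B_l+B(0,1/3))$. Each $B_l$ contains the origin, and each $\Gamma_i$ with $i\le j$ lies in some $B_l$.

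If $i\ge j+2$, both endpoints of $\Gamma_i$ violate a prescribed sign of $G_l$. They differ in only one entry, so they violate a common one. Hence $\Gamma_i$ is at distance at least $1$ from $B_l$. Condition (10) holds with $\rho=1/3$, and Lemma 4 applies with $c=60$. ∎

**Remark.** We relate this result to existing algorithms.

(i) **(Re-partitioning from the hull)** Algorithm 1 of Jafarpour et al. (2023a) replaces its current set by the interval hull at every step and partitions that hull again. If each step is carried out soundly with an added disturbance in $[-\varepsilon,\varepsilon]^n$, the hulls form an enclosure sequence with $K=1$. A safe run of
$$T=\Big\lceil\frac{3V}{\varepsilon}\Big(\frac{nR(4+2L\tau)}{\varepsilon\tau}+2\Big)\Big\rceil$$
steps, with all hulls in $B(0,R)$ and the last one safe, then proves safety for all time. The number of partitions, the decomposition function and the neural network verifier do not enter this bound.

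(ii) **(The cost of keeping cells)** Carrying $K$ cells across steps can give tighter sets. By Theorem 6(ii), it also raises the worst-case horizon from order $n$ to order $n^K$.

## 7. Case studies

### 7.1. Ellipsoids

We use the Euclidean norm. Let $\mathcal E_K$ consist of the unions of at most $K$ ellipsoids, possibly degenerate, contained in $B(0,R)$.

**Theorem 7 (Unions of ellipsoids).** *The following statements hold.*

*(i) We have $\lambda_\eta(\mathcal E_K)\le(3K)^{1+1152(R/\eta)^6\ln(n+2)}$. Consequently, $H(\mathcal E_K)\le(n+2)^{a\ln(3K)}$, where $a$ depends only on $R/\eta$ and $V/\varepsilon$.*

*(ii) For every integer $k\ge1$, there are constants $R,V,L,\varepsilon,\tau$ with $V/\varepsilon=180\sqrt k$ for which $H(\mathcal E_1)=\Omega(n^{k/3})$ along even $n$. Thus the exponent in part (i) cannot be an absolute constant.*

*Proof.* Regarding part (i), we use the matrix exponentiated gradient potential (Tsuda et al., 2005), as in online learning of quantum states (Aaronson et al., 2018). Scale so that $R=1$. We may assume $\eta\le1$, since otherwise there is no ladder.

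For an ellipsoid $E=z+S^{1/2}B(0,1)$ in the unit ball, we have $\|z\|\le1$ and $S\preceq I$. Define

$$q_E(x)=(x-z)^\top(S+\tfrac{\eta^2}{4}I)^{-1}(x-z).$$

The ellipsoid $\{q_E\le1\}$ contains $E$, lies in $E+B(0,\eta/2)$, and has semi-axes at most $3/2$. Its dilation about $z$ by $1+\eta/3$ therefore lies in $E+B(0,\eta)$. Hence $q_E(x)\ge1+2\eta/3$ whenever $B(x,\eta)$ misses $E$.

Lift each $x\in B(0,1)$ to the unit vector $\xi(x)=(1,x,\sqrt{1-\|x\|^2})/\sqrt2\in\mathbb R^{n+2}$. Then $x-z=\sqrt2\,[-z,\ I,\ 0]\,\xi(x)$, and the block matrix has squared norm at most $2$. So $\frac{\eta^2}{16}q_E(x)=\xi(x)^\top P_E\,\xi(x)$ for some $0\preceq P_E\preceq I$. With $b=\eta^2/16$ and $\gamma=\eta^3/24$,

$$\xi^\top P_E\,\xi\le b\ \text{ if }x\in E,\qquad\xi^\top P_E\,\xi\ge b+\gamma\ \text{ if }B(x,\eta)\cap E=\emptyset .$$

Take a ladder of length $\lambda$, and write $\xi_i=\xi(p_i)$. We maintain a set $\mathcal A$ of indices and a symmetric matrix $Z$, starting from all indices and $Z=0$. The potential

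$$\Phi(i)=\ln\operatorname{tr}e^Z-\xi_i^\top Z\xi_i$$

is nonnegative and initially equals $\ln(n+2)$.

While $|\mathcal A|\ge2$, choose $k\in\mathcal A$ so that both $\{i\in\mathcal A:i\le k\}$ and $\{i\in\mathcal A:i>k\}$ have at least $|\mathcal A|/3$ elements. Let $\Sigma=e^Z/\operatorname{tr}e^Z$.

- If some ellipsoid $E$ of $C_k$ has $\operatorname{tr}(\Sigma P_E)\le b+\gamma/2$, keep the indices $i>k$ and set $\beta=2\gamma$.
- Otherwise, let $E$ be the ellipsoid of $C_k$ containing the most points $p_i$ with $i\in\mathcal A$ and $i\le k$. Keep these indices and set $\beta=-2\gamma$.

Then replace $Z$ by $Z+\beta P_E$. Every retained index satisfies $\beta(\xi_i^\top P_E\xi_i-\operatorname{tr}(\Sigma P_E))\ge\gamma^2$, so by (F3) its potential decreases by at least $\gamma^2/2$.

Each round retains at least a fraction $1/(3K)$ of $\mathcal A$, so $\lfloor\log_{3K}\lambda\rfloor$ rounds are possible. This number is at most $2\gamma^{-2}\ln(n+2)$, which proves the ladder bound. Theorem 3 gives the horizon bound.

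Regarding part (ii), let $n$ be large and $r=\lfloor n^{1/3}\rfloor\ge k$. By (F2), we can assign a unit vector $u_w\in\mathbb R^{n/2}$ to each nonempty word $w$ of length at most $k$ over $\{1,\dots,r\}$, with pairwise inner products at most $1/(8kr)$ in absolute value.

Order the words of length $k$ lexicographically. For such words $a,b$, define

$$p_a=\frac1{\sqrt k}\sum_{i\le k}u_{a_1\cdots a_i},\qquad\mathcal F_b=\{b_1\cdots b_{i-1}v:\ i\le k,\ v>b_i\},\qquad|x|_b^2=\sum_{w\in\mathcal F_b}\langle u_w,x\rangle^2 .$$

We have $a>b$ exactly when a prefix of $a$ lies in $\mathcal F_b$. Since $|\mathcal F_b|\le kr$, the inner product bound gives $\|p_a\|^2\le9/8$ and $|x|_b^2\le\frac98\|x\|^2$, as well as

$$|p_a|_b\le\frac1{8\sqrt k}\ \text{ for }a\le b,\qquad|p_a|_b\ge\frac7{8\sqrt k}\ \text{ for }a>b .$$

Put $\rho=1/(10\sqrt k)$, use the arcs (12), and define the ellipsoids

$$C_b=\big\{(x,x'):\ \tfrac18(\|x\|^2+\|x'\|^2)+4k(|x|_b^2+|x'|_b^2)\le1\big\}\subset B(0,3).$$

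Within distance $\rho$ of the origin or of an arc up to $b$, each block satisfies $\|x\|\le1.2$ and $|x|_b\le1/(4\sqrt k)$. The defining expression is then at most $0.86$. Within distance $\rho$ of an arc at least two places after $b$, some block has $|x|_b\ge3/(4\sqrt k)$, and the expression is at least $9/4$. Lemma 4 applies with $R=3$ and $q=r^k$. ∎

### 7.2. Parallelotopes and convex sets

A parallelotope is a box in a linear frame, which we allow to change from step to step. This freedom changes the horizon drastically.

**Theorem 8 (Moving frames and convex sets).** *There are absolute constants $R,V,L,\varepsilon,\tau$, chosen separately for each part, such that the following hold along even $n$.*

*(i) In the maximum norm, the parallelotopes contained in $B(0,R)$ have horizon $2^{\Omega(\sqrt n)}$.*

*(ii) In the Euclidean norm, the convex polytopes contained in $B(0,R)$, with no bound on the number of facets, have horizon $2^{\Omega(n)}$.*

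*Proof.* Regarding part (i), we compare binary numbers through fingerprints of their prefixes, as in communication protocols for the greater-than function (Nisan, 1993). Let $m=45k$. For each $i\le k$, (F2) gives a code $\phi_i:\{0,1\}^i\to\{\pm1\}^m$ whose distinct words have inner products at most $m/4$ in absolute value. For $a\in\{0,1\}^k$, put

$$p_a=(\phi_1(a_1),\ \phi_2(a_1a_2),\ \dots,\ \phi_k(a),\ 0)\in(\mathbb R^m)^k\times\mathbb R^k .$$

For $b\in\{0,1\}^k$, let $\ell_{b,i}(y)=\langle\phi_i(b_1\cdots b_{i-1}1),y\rangle/m$ if $b_i=0$, and let $\ell_{b,i}=0$ otherwise. Define

$$C_b=\{(y_1,\dots,y_k,z):\ \|y_i\|_\infty\le\tfrac98,\ |z_i+\ell_{b,i}(y_i)|\le\tfrac58\ \text{ for all }i\}.$$

This is a parallelotope in $B(0,2)$. Moving a point by at most $1/8$ changes each $z_i+\ell_{b,i}(y_i)$ by at most $1/4$. At $p_a$, all these quantities have absolute value at most $1/4$ if $a\le b$ lexicographically, and one of them equals $1$ if $a>b$.

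We thus have a $\frac18$-ladder of length $2^k$ in dimension $45k^2+k\le46k^2$. Take $k=\lfloor\sqrt{n/92}\rfloor$, and pad to dimension $n/2$ with zero coordinates for the points and intervals $[-1,1]$ for the sets. Products of parallelotopes are parallelotopes, so Theorem 5 applies.

Regarding part (ii), (F2) gives $2^{\Omega(n)}$ unit vectors $p_i\in\mathbb R^{n/2}$ with pairwise inner products at most $1/2$. Choose a polytope $P$ with $B(0,1/8)\subseteq P\subseteq B(0,1/4)$, and let $C_j=\operatorname{conv}\{p_1,\dots,p_j\}+P$. For $i>j$, the functional $\langle p_i,\cdot\rangle$ is at most $3/4$ on $C_j$ and at least $7/8$ on $B(p_i,1/8)$. This is a $\frac18$-ladder, and Theorem 5 applies again. ∎

Part (i) also applies to every representation that contains the parallelotopes, such as zonotopes and star sets. All our lower bounds concern the worst sound enclosure sequence in a representation. A particular algorithm may be conclusive earlier.

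## 8. Conclusions

For time-invariant continuous-time loops with bounded Lipschitz dynamics, a robust finite-horizon reachability computation proves safety for all time once its length exceeds a polynomial in the ladder number and the inverse relative margin. For convex representations closed under products, a polynomial ladder number is also necessary for a polynomial horizon. At fixed constants, a fixed number of boxes or ellipsoids gives a horizon polynomial in the dimension, in the maximum and Euclidean norm respectively. One moving parallelotope does not, in the maximum norm. Natural next steps are to reduce the exponent in Theorem 3, to find the exact dependence on the margin for ellipsoids, and to treat sampled controllers with uncertain clocks.
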